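# The Optimal Worst-Case Fisher Information in Non-AWGN Phase Retrieval: Sharp Rates in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the measurements $y_k=|\langle x,f_k\rangle+\mu_k|^2$ of a unit vector $x\in\mathbb C^n$, where the $\mu_k$ are i.i.d. $\mathbb{C}\mathcal N(0,\rho^2)$ and $\sum_k\|f_k\|^2=n$. Let $c_0$ be the least Fisher information over all unit signals and all unit directions orthogonal to the global phase. For fixed $n\ge2$ and $s=\rho^{-2}\ge 2$, we prove that the supremum of $\rho^2c_0$ over all such frames falls short of $1$ by the exact order $(\log s/s)^{n/(3n-2)}$. The order is attained by scaled unions of about $(s/\log s)^{(2n-2)/(3n-2)}$ orthonormal bases. We also show that the best Fisher floor of a pure-state quantum measurement with at most $m$ outcomes, $m\ge n$, falls short of $1/2$ by the exact order $m^{-n/(2n-2)}$. All implied constants depend on $n$.**

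## I. Introduction

In the *phase retrieval* problem a vector $x\in\mathbb C^n$ is to be recovered, up to a global phase, from the magnitudes of its coefficients in a frame (a spanning set) $\mathcal F=\{f_1,\dots,f_m\}$. Throughout, $n\geq2$ and the scalar product is linear in its first argument. We study the model

$$y_k=|\langle x,f_k\rangle+\mu_k|^2,\qquad 1\le k\le m,\tag{1.1}$$

with $\mu_1,\dots,\mu_m$ i.i.d. $\mathbb C\mathcal N(0,\rho^2)$. Let $\xi=\mathbf j(x)\in\mathbb R^{2n}$ consist of the real and imaginary parts of $x$, and let $J$ represent multiplication by $i$.

Balan [1] computed the Fisher information matrix $\mathbb I(\xi)$ of this model (see [2], [3] for additive noise). He showed that $\mathcal F$ is phase retrievable exactly when $J\xi$ spans the kernel of $\mathbb I(\xi)$ for every $\xi\ne0$, and he considered lower bounds of the form

$$\mathbb I(\xi)\ge c_0\,(I-J\xi\xi^*J^*).\tag{1.2}$$

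This paper asks how large $c_0$ can be made by the choice of the frame.

Rescaling $x$ or $\mathcal F$ amounts to changing $\rho$. We therefore take $\|x\|=1$ and consider *normalized* frames, meaning $\sum_k\|f_k\|^2=n$. Let $c_0(\mathcal F,\rho)$ be the largest constant for which (1.2) holds on the unit sphere. Define the signal-to-noise ratio, the *deficit* and the *effective size* by

$$s=\frac1{\rho^2},\qquad \Delta(\mathcal F,\rho)=1-\rho^2c_0(\mathcal F,\rho),\qquad m_*=\frac{n^2}{\sum_k\|f_k\|^4}.\tag{1.3}$$

Note that $1\le m_*\le m$, and that $m_*=m$ for equal-norm frames.

Two effects compete. A magnitude senses only one real component of a coefficient, and which component it senses depends on the signal. Many vectors are therefore needed to spread the information evenly at every signal. On the other hand, more vectors mean weaker coefficients, and coefficients below the noise level carry little information. The two effects give the two terms of

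$$\mathcal E(m,s)=m^{-\frac n{2n-2}}+\frac ms\log\Big(1+\frac sm\Big).\tag{1.4}$$

We prove that every normalized frame has $\Delta\ge c\,\mathcal E(m_*,s)$ (Theorem 3.1). For every $\rho$ and $L$, some scaled union of $L$ orthonormal bases has $\Delta\le C\,\mathcal E(nL,s)$ (Theorem 4.1). It follows that

$$\inf_{\mathcal F}\Delta(\mathcal F,\rho)\asymp\Big(\frac{\log s}{s}\Big)^{\frac n{3n-2}},\qquad s\ge2.\tag{1.5}$$

Here and below, $c$ and $C$ are positive constants that depend only on $n$ and may change from line to line. The symbol $\asymp$ means equality up to such constants.

To our knowledge this optimization has not been studied for (1.1). The closest work concerns its noiseless limit, which is the *Fisher floor* of a quantum measurement (Section V). The floor is at most $1/2$ by the Gill–Massar inequality [9], and Zhu and Hayashi [20] showed that no finite measurement attains $1/2$. For $L$ orthonormal bases, Xiao, Yang and Zhu [18] showed that the least possible gap lies between $1/(2L)$ and $\sqrt{6\log(eL)/L}$. They also showed that the upper estimate is sharp up to the logarithm when $n\to\infty$. Yang, Xiao and Zhu [19] showed that projective $t$-designs guarantee a gap of order $t^{-2}$, which in terms of the number of outcomes is at best $m^{-1/(n-1)}$. They asked for the largest floor achievable with a prescribed number of outcomes or bases.

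Theorem 5.1 answers this question up to constants in each fixed dimension. For $n=2$ the answer also follows from [5], [18], [19]. For every $n\ge3$ it improves the exponents on both sides.

The first term in our lower bound comes from a harmonic expansion, a method used by Bourgain, Lindenstrauss and Milman [6] for zonotopes. Our construction follows the halving and partial coloring strategy of Matoušek [11] and Siegel [13]. The kernel here is singular along complex hyperplanes, and we need equal weights on entire bases. These difficulties are handled by a second moment estimate for thin slabs (Lemma 4.3).

## II. Fisher Information Matrix

Discard zero vectors and write $f_k=\sqrt{w_k}\,u_k$ with $\|u_k\|=1$, so that $\sum_kw_k=n$. For $\tau\geq0$ set

$$K_\tau(x,v;u)=\frac{\big(\operatorname{Re}(\langle x,u\rangle\langle u,v\rangle)\big)^2}{|\langle x,u\rangle|^2+\tau^2},\tag{2.6}$$

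with $0/0=0$. For unit vectors, $0\le K_\tau\le K_0\le1$. With $\eta=\mathbf j(v)$, Theorem 2.3 of [1] reads

$$\rho^2\langle\mathbb I(\xi)\eta,\eta\rangle=4\sum_k w_k\,G_2\big(sw_k|\langle x,u_k\rangle|^2\big)\,K_0(x,v;u_k).\tag{2.7}$$

Here

$$G_2(a)=\mathbb E\Big[Y\,\frac{I_1^2}{I_0^2}\big(2\sqrt{aY}\big)\Big]-a,\qquad Y=|Z|^2,\quad Z\sim\mathbb C\mathcal N(\sqrt a,1),$$

and $I_0,I_1$ are the modified Bessel functions. Since $\mathbb I(\xi)J\xi=0$, the number $1-\Delta$ is the minimum of (2.7) over unit vectors $x,v$ with $\operatorname{Im}\langle v,x\rangle=0$.

We need bounds on $G_2$ that hold for every $a$. The lower one is an instance of the standard moment bound on Fisher information (see [14]).

*Lemma 2.1:* There is an absolute constant $b>0$ such that, for all $a\ge0$,

$$\frac a{1+2a}\le G_2(a)\le\frac12\Big(1-\frac b{1+a}\Big).\tag{2.8}$$

*Proof.* Let $X=\operatorname{Re}Z=\sqrt Y\cos\theta$. Given $Y$, the angle $\theta$ has density proportional to $e^{\lambda(\cos\theta-1)}$, where $\lambda=2\sqrt{aY}$. Hence $\mathbb E[X|Y]=\sqrt Y\,I_1(\lambda)/I_0(\lambda)$, and

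$$G_2(a)=\operatorname{Var}(\mathbb E[X|Y])=\tfrac12-\mathbb E\big[Y\operatorname{Var}(\cos\theta\,|\,Y)\big].$$

We have $\operatorname{Cov}(X,Y)=\sqrt a$ and $\operatorname{Var}Y=1+2a$, so Cauchy–Schwarz gives the lower bound.

For $|\theta|\le(1+\lambda)^{-1/2}$ we have $e^{\lambda(\cos\theta-1)}\ge e^{-1/2}$. The conditional density of $\theta$ is therefore at most $\sqrt{1+\lambda}$. For any $t$, the set $\{\theta\in[-\pi,\pi]:|\cos\theta-t|\le\varepsilon\}$ has length at most an absolute constant times $\sqrt\varepsilon$. If $\varepsilon=b_1/(1+\lambda)$ with a small absolute $b_1>0$, its conditional probability is at most $1/2$. Thus

$$\operatorname{Var}(\cos\theta\,|\,Y)\ge\tfrac12b_1^2(1+\lambda)^{-2}.$$

On the event $Y\ge1$ we have $Y(1+\lambda)^{-2}\ge(1+2\sqrt a)^{-2}\ge1/(5(1+a))$. This event contains $\{X-\sqrt a\ge1\}$, whose probability is positive and independent of $a$. The upper bound follows. □

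Let $\mathbb P$ be the space of rays in $\mathbb C^n$, represented by unit vectors. Let $\sigma$ be its unitarily invariant probability measure, and let

$$d=2n-2$$

be its real dimension. Note that $n/d=1/2+1/d$.

If $z$ is uniform on the unit sphere, then $p=|z_1|^2$ has density $(n-1)(1-p)^{n-2}$. Given $z_1$, the vector $(z_2,\dots,z_n)$ is uniform on the sphere of radius $\sqrt{1-p}$. Consequently, for orthonormal $x,v$ and bounded $g$,

$$\int g(|\langle x,u\rangle|^2)K_0(x,v;u)\,d\sigma(u)=\frac12\int_0^1g(p)(1-p)^{n-1}dp.\tag{2.9}$$

We also use the function

$$\psi(t)=\frac{\log(1+t)}t=\int_0^1\frac{dp}{1+tp}.$$

It is convex and decreasing, and $\psi(\lambda t)\ge\psi(t)/\lambda$ for $\lambda\ge1$. In this notation $\mathcal E(m,s)=m^{-n/d}+\psi(s/m)$.

## III. The lower bound on the deficit

*Theorem 3.1:* For every normalized frame in $\mathbb C^n$ and every $\rho>0$,

$$\Delta(\mathcal F,\rho)\ge c\,\mathcal E(m_*,s).\tag{3.10}$$

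Each term of $\mathcal E$ has its own lemma.

*Lemma 3.2:* $\Delta(\mathcal F,\rho)\ge b\,\psi(ns/m_*)$.

*Proof.* Average (2.7) over a uniformly distributed orthonormal pair $x,v$. By (2.9) and (2.8),

$$1-\Delta\le\sum_kw_k\int_0^12G_2(sw_kp)(1-p)^{n-1}dp\le1-b\sum_kw_k\int_0^1\frac{(1-p)^{n-1}}{1+sw_kp}\,dp.$$

Both factors of the last integrand are decreasing. By Chebyshev's integral inequality, the integral is at least $\psi(sw_k)/n$. Jensen's inequality with weights $w_k/n$ then gives $\Delta\ge b\,\psi(s\sum_kw_k^2/n)=b\,\psi(ns/m_*)$. □

*Lemma 3.3:* Suppose a normalized frame satisfies $2\sum_kw_kK_0(x,v;u_k)\ge1-\delta$ for all orthonormal pairs $x,v$. Then $\delta\ge c\,m_*^{-n/d}$.

*Proof.* *Step 1: reduction to one function.* Define $g(z)=\bar z_1^{\,2}z_2^2/|z_1|^2$ on $\mathbb P$, with $g=0$ where $z_1=0$. For a unitary $U$ put $x=U^*e_1$ and $v=U^*e_2$. Then

$$2K_0(x,e^{i\theta}v;u)\le|\langle v,u\rangle|^2+\operatorname{Re}\big(e^{-2i\theta}g(Uu)\big),$$

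with equality unless $\langle x,u\rangle=0$. This splitting also appears in [7], [19].

Let $S=\sum_kf_kf_k^*$. Summing over the frame and minimizing over $\theta$ gives

$$\Big|\sum_kw_k\,g(Uu_k)\Big|\le\big\langle(S-(1-\delta)I)v,v\big\rangle.$$

So $S-(1-\delta)I$ is positive semidefinite, and its norm is at most its trace $n\delta$. Let $\nu$ be the probability measure that places mass $w_k/n$ at $u_k$. We have shown

$$\Big|\int g(Uu)\,d\nu(u)\Big|\le\delta\quad\text{for every unitary }U.\tag{3.11}$$

*Step 2: harmonic expansion.* Let $\mathcal P_\ell$ be the span of the functions $z^\alpha\bar z^{\alpha'}$ on $\mathbb P$ with $|\alpha|=|\alpha'|=\ell$. These spaces are nested, and $\dim\mathcal P_\ell=\binom{\ell+n-1}{n-1}^2$. The spaces $\mathcal H_\ell=\mathcal P_\ell\ominus\mathcal P_{\ell-1}$ are pairwise inequivalent irreducible representations of $U(n)$ with orthogonal sum $L^2(\sigma)$ ([12], Chapter 12). For $\ell\geq1$, $\dim\mathcal H_\ell\le C\ell^{2n-3}$.

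Let $g_\ell$ be the component of $g$ in $\mathcal H_\ell$. Let $\nu_\ell\in\mathcal H_\ell$ represent integration against $\nu$ on $\mathcal H_\ell$. Square (3.11) and integrate over $U$. Schur orthogonality gives

$$\delta^2\ge\sum_{\ell\ge0}\frac{\|g_\ell\|^2\,\|\nu_\ell\|^2}{\dim\mathcal H_\ell}.\tag{3.12}$$

To estimate $g_\ell$ for $\ell=j+2\geq2$, consider the Jacobi polynomial

$$P_j(p)=\frac1{j!\,p^2(1-p)^n}\,\frac{d^j}{dp^j}\big[p^{j+2}(1-p)^{j+n}\big].$$

It is orthogonal to all polynomials of lower degree for the weight $p^2(1-p)^n$ on $[0,1]$. By [15], (4.3.3),

$$\int_0^1P_j^2\,p^2(1-p)^ndp=\frac{(j+1)(j+2)}{(2j+n+3)(j+n+1)(j+n+2)}\le\frac1\ell.$$

Integrating by parts $j$ times, with vanishing boundary terms, gives

$$\int_0^1P_j\,p(1-p)^ndp=\int_0^1p(1-p)^{j+n}dp=\frac1{(j+n+1)(j+n+2)}.$$

The function $Y_\ell(z)=\bar z_1^{\,2}z_2^2P_j(|z_1|^2)$ lies in $\mathcal P_\ell$, and we claim it lies in $\mathcal H_\ell$. By phase invariance, a monomial of $\mathcal P_{\ell-1}$ is orthogonal to $Y_\ell$ unless it equals $\bar z_1^{\,2}z_2^2\prod_i|z_i|^{2\gamma_i}$ with $|\gamma|=j-1$. In that case the scalar product is a multiple of

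$$\int_0^1P_j(p)\,p^{\gamma_1}(1-p)^{j-1-\gamma_1}\,p^2(1-p)^ndp=0,$$

which proves the claim. Conditioning on $|z_1|^2$ in the same way gives

$$\langle g,Y_\ell\rangle=\frac2n\int_0^1P_j\,p(1-p)^ndp,\qquad\|Y_\ell\|^2=\frac2n\int_0^1P_j^2\,p^2(1-p)^ndp.$$

Hence $\|g_\ell\|^2\ge|\langle g,Y_\ell\rangle|^2/\|Y_\ell\|^2\ge c\,\ell^{-3}$, and (3.12) yields

$$\delta^2\ge c\sum_{\ell\ge2}\ell^{-2n}\|\nu_\ell\|^2.\tag{3.13}$$

*Step 3: contribution of the atoms.* We use an inequality of Cassels–Montgomery type (compare [8]). Let $\Psi$ be the reproducing kernel of $\mathcal P_q$ and let $D=\dim\mathcal P_q$, so that $\Psi(u,u)=D$.

The kernel $|\Psi|^2/D$ is nonnegative and has integral one in each variable, so it defines a contraction of $L^2(\sigma)$. It also belongs to $\mathcal P_{2q}$ in each variable. Therefore

$$\sum_{\ell\le2q}\|\nu_\ell\|^2\ge\iint\frac{|\Psi|^2}D\,d\nu\,d\nu\ge D\sum_k\Big(\frac{w_k}n\Big)^2=\frac D{m_*}.$$

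On the other hand, $\|\nu_0\|^2+\|\nu_1\|^2\le\dim\mathcal P_1=n^2$. Since $D\ge cq^d$, we can choose $1\le q\le Cm_*^{1/d}$ with $D\ge(n^2+1)m_*$. Then $\sum_{2\le\ell\le2q}\|\nu_\ell\|^2\ge1$, and (3.13) gives $\delta^2\ge cq^{-2n}\ge c\,m_*^{-2n/d}$. □

*Proof of Theorem 3.1.* Since $G_2\le1/2$, Lemma 3.3 applies with $\delta=\Delta$. Combine it with Lemma 3.2 and the inequality $\psi(ns/m_*)\ge\psi(s/m_*)/n$. □

## IV. Frames that attain the bound

*Theorem 4.1:* For every $\rho>0$ and every integer $L\ge1$ there are $L$ orthonormal bases of $\mathbb C^n$ whose union, counted with multiplicity and scaled by $L^{-1/2}$, is a Parseval frame $\mathcal F$ with

$$\Delta(\mathcal F,\rho)\le C\,\mathcal E(nL,s).\tag{4.14}$$

The theorem follows from a quadrature estimate whose constant does not depend on $\tau$.

*Proposition 4.2:* For every $\tau>0$ and every integer $L\ge1$ there are orthonormal bases $B_1,\dots,B_L$ such that, for all unit $x,v$,

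$$\Big|\frac1{nL}\sum_{i=1}^L\sum_{u\in B_i}K_\tau(x,v;u)-\int K_\tau(x,v;u)\,d\sigma(u)\Big|\le CL^{-n/d}.\tag{4.15}$$

*Proof of Theorem 4.1.* Let $x,v$ be unit vectors with $v=\alpha x+v'$, where $\alpha$ is real and $v'\perp x$. Expanding the square in (2.6) and using (2.9),

$$2n\int K_0\,d\sigma=2\alpha^2+\|v'\|^2\ge1.$$

With $p=|\langle x,u\rangle|^2$ we have $K_0-K_\tau\le\tau^2/(p+\tau^2)$, and the density of $p$ is at most $n-1$. So the bases of Proposition 4.2 satisfy

$$\frac2L\sum_i\sum_{u\in B_i}K_\tau(x,v;u)\ge1-C\psi(\tau^{-2})-CL^{-n/d}.\tag{4.16}$$

Take $\tau^2=L/(2s)$. All weights $w_k$ equal $1/L$, and the lower bound in (2.8) shows that (2.7) is at least the left side of (4.16). Finally, $\psi(2s/L)\le\psi(s/(nL))$. □

### A. Proof of Proposition 4.2 for $n=2$

Identify $\mathbb P$ with the sphere $S^2$. Hermitian forms in $u$ become affine functions, antipodal points form an orthonormal basis, and $p=|\langle x,u\rangle|^2$ is uniform on $[0,1]$.

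By [5], whenever $L\ge Ct^2$ there is a spherical $t$-design of $L$ points. This is a set whose average agrees with the integral on all polynomials of degree at most $t$. Bounded values of $L$ are trivial in (4.15), so we may take such a design with $t=2j+1\ge c\sqrt L$. Adding the antipodes gives a $t$-design made of $L$ bases. We finish with a moment argument in the spirit of [19].

Let $\ell_i$ be the orthonormal Legendre polynomials on $[0,1]$, and set

$$q(p)=\Bigg(\frac{\sum_{i\le j}\ell_i(p)\,\ell_i(-\tau^2)}{\sum_{i\le j}\ell_i(-\tau^2)^2}\Bigg)^2.$$

The zeros of $\ell_i$ lie in $(0,1)$, so $\ell_i(-\tau^2)^2\ge\ell_i(0)^2=2i+1$. Hence $\int_0^1q\,dp\le(j+1)^{-2}$.

Since $q(-\tau^2)=1$, the function $K_\tau\cdot(1-q(p))$ is a polynomial of degree at most $t$ on $S^2$, and the design integrates it exactly. The remainder satisfies $0\le K_\tau q(p)\le q(p)$, and $q(p)$ is also integrated exactly. Both averages of the remainder thus lie in $[0,(j+1)^{-2}]$. This proves (4.15), because $n/d=1$. □

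### B. Preliminaries for $n\ge3$

For the rest of this section $d\ge4$. We use two known results.

**Partial coloring** (Lovett and Meka [10]). Let $z\in[-1,1]^M$. Let finitely many vectors $a_j\in\mathbb R^M$ and thresholds $\lambda_j\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le M/16$. Then there is $z'\in[-1,1]^M$, with at least $M/2$ coordinates equal to $\pm1$, such that $|\langle z'-z,a_j\rangle|\le\lambda_j\|a_j\|$ for all $j$. (In [10] these coordinates are arbitrarily close to $\pm1$, and compactness gives the stated form.)

**Covering of rational families.** Let $\mathcal T\subset\mathbb R^M$ lie in the image of a map on $\mathbb R^{2n}$ whose coordinates are ratios of polynomials of degree at most $D$, with positive denominators. Suppose $|a_i|\le\bar a_i$ for all $a\in\mathcal T$. Then, for every $\varepsilon>0$, the set $\mathcal T$ is covered by at most $C'(1+1/\varepsilon)^\omega$ balls of radius $\varepsilon\|\bar a\|$. Here $C'$ and $\omega\geq 1$ depend only on $n$ and $D$. Indeed, Warren's bound on sign patterns [17] bounds the VC dimension of the subgraphs in terms of $n$ and $D$, and Theorem 2.6.7 of [16] then gives the covering estimate.

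We next pass to functions of two rays. For a complex $n\times n$ matrix $A$ put

$$\phi_x(u)=K_\tau(x,Ax;u).$$

This depends only on the rays of $x$ and $u$. It is a real quadratic form in $A$, and the choice $A=vx^*$ recovers $K_\tau(x,v;u)$. Let $\mathcal A$ consist of a fixed real basis of the matrix space together with its pairwise sums. By polarization it suffices to prove (4.15) for the functions $\phi_x$ with $A\in\mathcal A$. We suppress $A$ in the notation, and every family below includes all $A\in\mathcal A$.

As a quadratic form in $\langle Ax,u\rangle$, the function $\phi_x(u)$ has coefficients that are smooth and homogeneous of degree zero in $(\langle x,u\rangle,\tau)\in\mathbb R^3\setminus\{0\}$. Write $r(x,u)=|\langle x,u\rangle|$. For $x,u$ in the closed unit ball we obtain, uniformly in $\tau$,

$$|\phi_x(u)|\le C,\qquad|\nabla_x\phi_x(u)|\le\frac C{r(x,u)},\qquad|\nabla_u\nabla_x\phi_x(u)|\le\frac C{r(x,u)^2}.\tag{4.17}$$

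Give $\mathbb P$ the metric $\operatorname{dist}(u,u')=(1-|\langle u,u'\rangle|^2)^{1/2}$. Two rays have unit representatives with $\|u-u'\|\le\sqrt2\operatorname{dist}(u,u')$. A ball of radius $t\le1$ has measure $t^d$, and a *slab* $\{u:r(x,u)\le t\}$ has measure at most $(n-1)t^2$.

For $0<t\le2$ fix a maximal $t$-separated set $X_t\subset\mathbb P$, so that $|X_t|\le(2/t)^d$. The parts of its Voronoi partition are called *$t$-cells*. Each lies in the ball of radius $t$ about its center and contains the open ball of radius $t/2$. Set

$$h=L^{-1/d},\qquad M_0=2^{d+7}(1+|\mathcal A|),\qquad\kappa=2n(1+M_0).$$

A list of $N\ge L$ orthonormal bases is *regular* if every $h$-cell contains at most $\kappa N/L$ of its $nN$ vectors, counted with multiplicity. For a regular list and $t\ge h$, comparison of volumes shows that a ball of radius $t$ contains at most $CNt^d$ vectors. Likewise a slab of width $t$ contains at most $CNt^2$ vectors.

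In the next two lemmas, $Q$ is a sublist of $M=\beta N$ bases of a regular list of $N$ bases. We write $u\in Q$ for its $nM$ vectors. For a function $f$ on $\mathbb P$, let $[f]\in\mathbb R^M$ be the vector with coordinates $\sum_{u\in B}f(u)$, one for each basis $B$ of $Q$. Then $\|[f]\|^2\le n\sum_{u\in Q}f(u)^2$.

*Lemma 4.3:* Let $q_t(x)=\#\{u\in Q:r(x,u)\le t\}$. For $t\ge h$,

$$\|q_t\|_\infty\le CNt^2,\qquad\|q_t\|_{L^2(\sigma)}\le C\beta^{3/4}Nt^2.\tag{4.18}$$

*Proof.* The first bound was just noted. For the second, let $\operatorname{dist}(u,u')=\delta$ and choose coordinates in which $u=e_1$ and $u'=\sqrt{1-\delta^2}\,e_1+\delta e_2$. If $r(x,u)\le t$ and $r(x,u')\le t$, then $|x_1|\le t$ and $\delta|x_2|\le2t$.

Since $n\ge3$, the pair $(x_1,x_2)$ has a bounded density when $x$ is uniform on the unit sphere. These $x$ therefore have measure at most $Ct^4(t+\delta)^{-2}$, and

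$$\|q_t\|_{L^2}^2\le Ct^4\sum_{u,u'\in Q}\big(h+\operatorname{dist}(u,u')\big)^{-2}.$$

For fixed $u$, a dyadic decomposition bounds the sum over $u'$ by

$$CN\sum_{j\ge0}(2^jh)^{-2}\min\{\beta,(2^jh)^d\}\le CN\beta^{1-2/d}\le CN\beta^{1/2}.$$

There are $n\beta N$ choices of $u$, which gives (4.18). □

### C. One partial coloring step

The factor $\beta^\epsilon$ in the next lemma is what allows us to color all the bases without a logarithmic loss.

*Lemma 4.4:* There is $\epsilon=\epsilon(n)>0$ with the following property. Suppose $M\ge M_0$, let $z\in[-1,1]^M$, and let $W_0\subset\mathbb R^M$ be a subspace of dimension at most $M/64$. Then there is $z'\in[-1,1]^M$, with at least $M/2$ coordinates equal to $\pm1$, such that $z'-z\perp W_0$ and

$$|\langle z'-z,[\phi_x]\rangle|\le C\beta^\epsilon h\sqrt N\qquad\text{for all }x\in\mathbb P,\ A\in\mathcal A.\tag{4.19}$$

*Proof.* Put $R=h\sqrt N$.

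*Step 1: the coarsest scale.* Let $t_i=2^ih$. Let $\ell\ge0$ be the least integer such that $2^{\ell d}\ge M_0/\beta$ or $t_\ell\ge1$. Put $T=t_\ell\le2$ and $\Lambda=\ell+1\le C\log(e/\beta)$. Since $L\le N$ and $M\ge M_0$, we have $|X_T|\le2^dM/M_0$.

Let $W_1$ be spanned by the vectors $[\phi_x]$ with $x\in X_T$ and the vectors $[\mathbf 1_E]$ with $E$ a $T$-cell. By the choice of $M_0$, $\dim W_1\le M/128$.

Given $x'\in\mathbb P$, let $x_0$ be the center of its $h$-cell, and let $x_{i+1}$ be the center of the $t_{i+1}$-cell containing $x_i$. Then

$$\phi_{x'}=(\phi_{x'}-\phi_{x_0})-\sum_{i<\ell}(\phi_{x_{i+1}}-\phi_{x_i})+\phi_{x_\ell},\tag{4.20}$$

and $\operatorname{dist}(x_i,x_{i+1})\le2t_i$.

*Step 2: size of the increments.* Let $h\le t\le T$, let $\operatorname{dist}(x,x')\le2t$, and put $f=\phi_{x'}-\phi_x$. Call a $T$-cell *far* from $x$ if its center $u_c$ satisfies $r(x,u_c)\ge10T$. Define $\tilde f=f-f(u_c)$ on each far cell and $\tilde f=f$ on the other cells. Then $[f]-[\tilde f]\in W_1$, and we claim

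$$|\tilde f(u)|\le C\,e_t(r(x,u)),\qquad e_t(r)=\frac t{t+r}\cdot\frac T{T+r}.\tag{4.21}$$

On a far cell, choose representatives with $\|x-x'\|\le3t$ and $\|u-u_c\|\le\sqrt2\,T$. On the product of the segments $[x,x']$ and $[u,u_c]$, the function $r$ is at least $r(x,u_c)/2$. The last bound of (4.17) gives $|\tilde f(u)|\le CtT/r(x,u)^2$, and here $r(x,u)\geq T$. On the other cells $r(x,u)\le12T$, and the first two bounds of (4.17) give $|f(u)|\le Ct/(t+r(x,u))$. This proves (4.21).

Consequently $\|[\tilde f]\|^2\le CV_t(x)$, where

$$V_t(x)=\sum_{u\in Q}e_t(r(x,u))^2\le16\sum_{j\ge0}e_t(2^jt)^2\,q_{2^jt}(x).$$

Since $\sum_{j\ge0}e_t(2^jt)^2(2^jt)^2\le C\Lambda t^2$, Lemma 4.3 gives

$$\|V_t\|_\infty\le C\Lambda Nt^2,\qquad\|V_t\|_{L^2}\le C\Lambda\beta^{3/4}Nt^2.$$

The function $V_t$ changes by at most a constant factor on any ball of radius $t$. Integrate over the disjoint balls of radius $t/2$ about the points of $X_t$. Using $d\ge4$, $t\geq h$ and $h^{-d}=L\le N$, we obtain

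$$\sum_{x\in X_t}V_t(x)^2\le C\Lambda^2\beta^{3/2}N^2t^{4-d}\le C\Lambda^2\beta^{1/2}MR^4.\tag{4.22}$$

For $x\in X_h$, let $\mathcal T_x$ be the set of vectors $[\tilde f]$ obtained as $x'$ ranges over the $h$-cell of $x$. The far cells do not depend on $x'$. For each $A$, the coordinates of $[\tilde f]$ are therefore rational functions of $x'$, of degree at most $C$ and with positive denominators.

By (4.21), $\mathcal T_x$ has a coordinatewise bound $\bar a$ with $\|\bar a\|\le C\sqrt{V_h(x)}\le C\sqrt\Lambda R$. So there is $\omega=\omega(n)$ such that, for every $\varepsilon>0$,

$$\mathcal T_x\text{ is covered by at most }C(1+\sqrt\Lambda/\varepsilon)^\omega\text{ balls of radius }\varepsilon R.\tag{4.23}$$

*Step 3: removal of the large increments.* Set $\epsilon=1/(8(\omega+4))$ and $\theta=\Gamma\beta^{2\epsilon}$, with $\Gamma\ge1$ to be chosen. Call $x\in X_{t_i}$ *heavy* at scale $t_i$ if $V_{t_i}(x)>\theta^2R^2$. By (4.22), each scale has at most $C\Lambda^2\beta^{1/2}\theta^{-4}M$ heavy points.

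Let $W_2$ be spanned by two families of vectors:

1) the increments $[\phi_{x_{i+1}}-\phi_{x_i}]$, $i<\ell$, with $x_i$ heavy at scale $t_i$ (note that $x_i$ determines $x_{i+1}$);

2) for each $x\in X_h$ that is heavy at scale $h$, the centers of the cover (4.23) with $\varepsilon=\theta$.

Then

$$\dim W_2\le C\Lambda^2\beta^{1/2}\theta^{-4}M\big(\Lambda+(1+\sqrt\Lambda/\theta)^\omega\big)\le C\,\Gamma^{-4}\Lambda^{3+\omega}\beta^{1/4}M.$$

The quantity $\Lambda^{3+\omega}\beta^{1/4}$ is bounded in terms of $n$. We may therefore fix $\Gamma=\Gamma(n)$ so that $\dim W_2\le M/128$.

Put $W=W_0+W_1+W_2$, so that $\dim W\le M/32$, and let $\pi$ be the orthogonal projection onto $W^\perp$. Each increment $f$ in (4.20) satisfies $\|\pi[f]\|\le C\theta R$. At a heavy point this follows from the definition of $W_2$, and at any other point from $\|[\tilde f]\|^2\le CV_t(x)$. The vector $[\phi_{x_\ell}]$ lies in $W_1$. So the set

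$$\mathcal T=\{\pi[\phi_x]:x\in\mathbb P,\ A\in\mathcal A\}$$

lies in the ball about $0$ of radius $R'=C\Lambda\theta R$, where we take $C\geq1$.

Moreover, $\mathcal T$ is contained in a union of $|\mathcal A||X_h|\le CM/\beta$ translates of the sets $\pi\mathcal T_x$. By (4.23), for each $j\ge1$ it is covered by at most $C_1\beta^{-2}2^{j\omega}M$ balls of radius $2^{-j}R'$, where $C_1=C_1(n)\geq1$. We may assume that each ball meets $\mathcal T$.

*Step 4: chaining.* Let $\mathcal N_j$ be the set of centers of this cover, and let $\mathcal N_0=\{0\}$. Fix $j_1$ with $2^{j_1}\ge2\sqrt M$. For $1\le j\le j_1$, link each point of $\mathcal N_j$ to a point of $\mathcal N_{j-1}$ at distance at most $3\cdot2^{-j}R'$.

Apply the Lovett–Meka theorem to an orthonormal basis of $W$, with thresholds $0$, together with the difference vectors of all the links. At level $j$ use the threshold

$$\lambda_j=4\sqrt{\log\big(32\,C_1\beta^{-2}2^{j(\omega+1)}\big)}.$$

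The sum in the hypothesis is at most $M/32+\sum_{j\ge1}2^{-j}M/32=M/16$. The resulting $z'$ satisfies $z'-z\perp W$ and $\|z'-z\|\le2\sqrt M$. Approximate $\pi[\phi_x]$ by a point of $\mathcal N_{j_1}$ and follow the links to $0$. This gives

$$|\langle z'-z,[\phi_x]\rangle|\le R'+3R'\sum_{j\ge1}2^{-j}\lambda_j\le C\beta^{2\epsilon}\log^{3/2}(e/\beta)\,R\le C\beta^\epsilon R.\qquad\square$$

### D. Proof of Proposition 4.2 for $n\ge3$

We first show how to halve a regular list $B_1,\dots,B_N$ with $N$ even. Start from $z=0\in\mathbb R^N$. At each round let $Q$ consist of the $M$ bases with $|z_i|<1$. As in the argument of Beck and Fiala [4], call an $h$-cell *crowded* if it contains more than $nM_0$ vectors of $Q$. There are at most $M/M_0\le M/128$ crowded cells.

While $M\ge M_0$, apply Lemma 4.4 to the coordinates in $Q$. Take $W_0$ to be the span of the all-ones vector and of the vectors $[\mathbf 1_E]$ for crowded cells $E$, so that $\dim W_0\le 1+M/128\le M/64$. Each round at least halves $M$, so the errors (4.19) sum to at most $Ch\sqrt N$.

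When $M<M_0$, the remaining coordinates sum to an integer of absolute value at most $M$ and of the same parity as $M$. This holds because $\sum_iz_i=0$ and $N$ is even. Replace them by signs with the same sum. The additional error is at most $C$, and $h\sqrt N\ge L^{1/2-1/d}\ge1$.

We now have signs $z_i$ with zero sum. Keep the $N/2$ bases with $z_i=1$. The average of $\phi_x$ over the vectors of the list changes by

$$\frac1{nN}\Big|\sum_iz_i\sum_{u\in B_i}\phi_x(u)\Big|\le\frac{Ch}{\sqrt N}.\tag{4.24}$$

For an $h$-cell $E$, the sum $\sum_iz_i\,\#(B_i\cap E)$ stays zero as long as $E$ is crowded. Afterwards it changes by at most $2nM_0$ in total. No cell is crowded at the final rounding. Hence a cell that contained $a$ vectors now contains at most $a/2+nM_0$.

To start the process, draw $N_0=2^{j_0}L$ independent Haar-distributed bases. Each of the finitely many $h$-cells has measure at most $1/L$. Since $\tau>0$, the functions $\phi_x$ form a compact subset of $C(\mathbb P)$. By the law of large numbers, for large $j_0$ there is a realization with two properties:

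1) every $h$-cell contains at most $2nN_0/L$ vectors;

2) the average of every $\phi_x$ is within $L^{-n/d}$ of its integral.

Halve this list $j_0$ times. By induction, when $N$ bases remain each $h$-cell contains at most $2nN/L+2nM_0\le\kappa N/L$ vectors, so all the lists are regular. By (4.24), the final list of $L$ bases has error at most

$$L^{-n/d}+Ch\sum_{j\ge1}(2^jL)^{-1/2}\le CL^{-1/2-1/d}=CL^{-n/d}.\qquad\square$$

## V. The case of quantum measurements

A measurement with $m$ outcomes is a family $\mathcal M=(E_1,\dots,E_m)$ of positive semidefinite operators on $\mathbb C^n$ with sum $I$. Its Fisher floor [18], [19] is the least fraction of the quantum Fisher information that it retains, over all pure states and directions. Explicitly,

$$\operatorname{fl}(\mathcal M)=\inf_{x,v}\ \sum_{k:\,\langle E_kx,x\rangle>0}\frac{(\operatorname{Re}\langle E_kx,v\rangle)^2}{\langle E_kx,x\rangle},\tag{5.25}$$

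where $x,v$ range over orthonormal pairs.

*Theorem 5.1:* Fix $n\ge2$. For $m\ge n$, the supremum over measurements with at most $m$ outcomes satisfies

$$\frac12-\sup_{\mathcal M}\operatorname{fl}(\mathcal M)\asymp m^{-\frac n{2n-2}}.\tag{5.26}$$

This order is attained by an equal mixture of $\lfloor m/n\rfloor$ orthonormal bases. In particular, the least gap for mixtures of $L$ bases has order $L^{-n/(2n-2)}$.

*Proof.* Write each $E_k$ as a sum of at most $n$ operators $ff^*$. By Cauchy–Schwarz this refinement does not decrease (5.25). The vectors $f$ form a Parseval frame with $m_*\le nm$. Lemma 3.3 applies with $\delta=1-2\operatorname{fl}(\mathcal M)$ and gives $\delta\ge c\,m^{-n/d}$.

Conversely, let $L=\lfloor m/n\rfloor$ and choose $\tau>0$ with $\psi(\tau^{-2})\le L^{-n/d}$. Take the operators $uu^*/L$, with $u$ running through the bases of Proposition 4.2. By (4.16) and $K_0\ge K_\tau$, their floor is at least $\frac12-CL^{-n/d}$. □

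## VI. The Cramer-Rao Lower Bound

We return to the model (1.1). For a phase retrievable frame, the Cramer-Rao lower bound of [1] is the matrix $(\Pi_{z_0}\mathbb I(\xi)\Pi_{z_0})^\dagger$. The unit vector $z_0$ fixes the global phase through the condition $\langle x,z_0\rangle>0$, and $\Pi_{z_0}$ is the orthogonal projection onto $\{J\mathbf j(z_0)\}^\perp$.

For $z_0=x$ this matrix is $\mathbb I(\xi)^\dagger$. By eigenvalue interlacing, no other choice of $z_0$ gives a smaller operator norm. The worst-case bound with the most favorable phase reference is therefore

$$\max_{\|\xi\|=1}\|\mathbb I(\xi)^\dagger\|=\frac{\rho^2}{1-\Delta(\mathcal F,\rho)}.\tag{6.27}$$

*Theorem 6.1:* Fix $n\ge2$. For $s=\rho^{-2}\ge2$ put

$$\delta_s=\Big(\frac{\log s}s\Big)^{\frac n{3n-2}},\qquad m_s=\Big(\frac s{\log s}\Big)^{\frac{2n-2}{3n-2}}.$$

1) For $m\ge n$, the infimum of $\Delta$ over normalized frames with at most $m$ vectors is $\asymp m^{-n/(2n-2)}+\delta_s$. Over all normalized frames it is $\asymp\delta_s$.

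2) For each $a>0$ there are $a'$ and $s_0$, depending on $a$ and $n$, with the following property. If $s\ge s_0$, every normalized frame with $\Delta\le a\delta_s$ satisfies $m_s/a'\le m_*\le a'm_s$.

3) For $s$ large in terms of $n$, the infimum of (6.27) over normalized phase retrievable frames lies between $\rho^2(1+c\delta_s)$ and $\rho^2(1+C\delta_s)$.

*Proof.* We have $m_s^{-n/d}=m_s\log s/s=\delta_s$ and $1\le m_s\le Cs^{2/3}$. Hence $\log(1+s/m_s)\asymp\log s$, and both terms of $\mathcal E(m_s,s)$ have order $\delta_s$.

1) The first term of $\mathcal E(\cdot,s)$ is decreasing and the second is increasing. So $\mathcal E(m_*,s)\ge c\delta_s$ for every $m_*$, and also $\mathcal E(m_*,s)\ge m^{-n/d}$. Theorem 3.1 gives the lower bound. For the upper bound, apply Theorem 4.1 with $L=\min\{\lfloor m/n\rfloor,\lceil m_s\rceil\}$, and note that $\min\{m/2,m_s\}\le nL\le2nm_s$.

2) Theorem 3.1 gives $c\,m_*^{-n/d}\le a\delta_s$, which is the lower bound on $m_*$. It also gives $c\,\psi(s/m_*)\le a\delta_s$. For fixed $a'$ and large $s$ we have $\log(1+s/(a'm_s))\ge\frac14\log s$. Then $m_*\ge a'm_s$ would imply $\psi(s/m_*)\ge a'\delta_s/4$, which is impossible when $a'>4a/c$.

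3) For large $s$ the frames constructed in part 1 with $L=\lceil m_s\rceil$ have $\Delta\le1/2$. They are phase retrievable by the rank criterion of [1]. The claim now follows from part 1 and (6.27). □

## VII. Conclusion

For unit signals and normalized frames in a fixed dimension $n\geq2$, the constant in (1.2) is always less than $\rho^{-2}$. At high SNR its least relative distance from this value has order $(\log s/s)^{n/(3n-2)}$. Reaching this order requires an effective size of order $(s/\log s)^{(2n-2)/(3n-2)}$, and scaled unions of orthonormal bases suffice. For $n\ge3$ our bases come from an existence argument, and all constants depend on $n$. Explicit constructions and estimates that are uniform in the dimension remain to be found.
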